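# Scheduling Randomness Can Make Parallel Markov Sampling Exact in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler fills several positions per round by independent draws from exact single-coordinate conditionals. On Markov chains, hiding a random schedule is known to reduce the resulting error, but the known gain is worth less than one extra round. We ask how many rounds such randomness can save on a fixed mixing chain, and show that it can save all but a constant number. We construct an irreducible aperiodic finite-state chain whose paths of every length $n$ can be sampled **exactly** within a round cap independent of $n$. On the same chain, deterministic adaptive policies need $\log_2 n-O(1)$ rounds for exactness and $\log_2\log n-O(1)$ rounds for total variation error $1/2$. Up to an additive constant, no mixing finite-state chain has a larger gap. Every strictly positive chain can be embedded in such an example, with a constant-factor increase in length. The schedule has entropy $O(n)$, and we prove that constant rounds require this order. For reversible chains with nonnegative spectrum, in contrast, randomization saves no rounds in exact sampling.

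**Keywords:** parallel sampling, Markov chains, randomized scheduling, exact sampling, round complexity.

## 1 Introduction

Positions filled in the same round are drawn independently, so a parallel sampler loses the dependence between them. A Markov chain of length $n$ can be sampled without loss by bisection, in about $\log_2 n$ rounds. If the chain mixes, one can first fill a grid of spacing $O(\log n)$ and then bisect. This gives small error in about $\log_2\log n$ rounds.

Anonymous (2026) showed that a hidden random shift of the grid makes errors partly cancel. On the symmetric binary chain, the optimal $R$-round divergence falls by a factor of order $2^R$. That paper also observes that one more deterministic round does better still. Its results thus suggest that randomness improves accuracy on a fixed chain but leaves the number of rounds essentially unchanged. We show that this fails for general mixing chains.

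**How many rounds can randomness save?** There is one stationary mixing finite-state chain, and one constant $R$, such that a randomized policy samples every length exactly in $R$ rounds (Theorem 1). The deterministic round counts on this chain are those of bisection and of the grid (Corollary 3).

**How much randomness is needed?** On every mixing chain that is not finitely dependent, a policy with $h$ nats of scheduling entropy needs $\log_2\log(2+n/(h+1))-O(1)$ rounds (Theorem 2). Constant rounds therefore require linear entropy, which is what our sampler uses.

**When is complete cancellation impossible?** On every dependent reversible chain with nonnegative spectrum, exact randomized sampling takes precisely $\lceil\log_2(n+1)\rceil$ rounds (Theorem 4).

The main idea is to use sampling errors as controls. Our chain stores certain bits as differences of two random shares. Drawing both shares in one round makes their difference uniform, which biases the bit. Each bit is stored twice, with opposite biases, so the choice of batch lets the scheduler prescribe its law. The sampler first cuts the chain into bounded pieces, destroying the dependence between them. It then restores that dependence exactly through correlated choices of biases.

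Section 3 states the results. Section 4 builds the chain, Section 5 builds the sampler, and Section 6 proves the converses. Two lemmas are proved in the appendices.

## 2 Related work

For deterministic policies, output KL equals accumulated conditional total correlation (Ben-Hamu et al., 2025; Wen et al., 2026). Bansal et al. (2026) analyze exact bisection. On the symmetric binary chain, Wen et al. (2026, Theorem 11) determine the deterministic round counts: $\lceil\log_2(n+1)\rceil$ at zero error and $\log_2\log_2 n+O(1)$ at fixed positive KL.

The closest work is Anonymous (2026). Put $L=2^{R-1}$, $n=(s+1)L$ and $t=s\rho^{2L}$. For bounded $t$ and small $\rho^L$, it proves optimal errors $\Theta(t)$ without randomness and $\Theta(t/L)$ with it, on binary chains with correlation $\rho>0$. We use its sampling interface and its idea of hiding the positions of a dense batch. Our entropy converse adapts its cell-charging and affinity argument (its Appendix D.3) to kernels with zeros.

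Larger separations are known for targets with global dependence. On balanced binary strings, Wu (2026) reduces the round cap at fixed positive KL from $\Theta(\log^2 n)$ to $\log_2\log n+O(1)$. For each fixed cap of at least two rounds, Li et al. (2026) construct latent mixtures with linear deterministic KL and exponentially small randomized KL. Their family changes with the cap. Here the target is a single time-homogeneous chain with exponentially decaying correlations, the randomized cap is constant, and the error is zero.

Huang (2026) trades shared randomness against rounds for permutations, in a model where the seed also chooses the distributions from which values are drawn. Our tape chooses only positions. The additive shares below are the classical one-time pad (Shannon, 1949).

## 3 Setup and main results

Let $P_n$ be the stationary path law of a kernel $K$ on a finite alphabet, with stationary law $\pi$. Write $\Pi(x,y)=\pi(y)$. We call the chain *mixing* if it is irreducible and aperiodic. It has *infinite range* if $K^d\ne\Pi$ for every $d$. Otherwise it is finitely dependent, and a fixed grid already samples it exactly in constant rounds.

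In each round, a policy selects a nonempty batch $B$ of unrevealed positions. Their values are drawn independently from the conditionals $P_n(X_j\mid X_A=x_A)$, where $A$ is the revealed set. Values are never revised.

A policy in $\mathcal D_R$ selects batches as a function of the history. A policy in $\mathcal R_R$ may also read a tape that is independent of the value draws. Both must finish within $R$ rounds on every path. The output law $Q_\sigma$ averages over the tape. The oracle may be arbitrary at histories of target probability zero; there, our policies select all remaining positions. Logarithms without a subscript are natural.

Fix a tape value $i$ and a path $x$ with $P_n(x)>0$. Replaying the policy on $x$ gives

$$
\frac{Q_i(x)}{P_n(x)}=\prod_r\frac{\prod_{j\in B_r}P_n(x_j\mid x_{A_r})}{P_n(x_{B_r}\mid x_{A_r})}. \tag{1}
$$

We call the terms on the right *round factors*. A *gap* is a maximal unrevealed interval. By the Markov property, a round factor splits over gaps, and a gap containing at most one batch position contributes $1$. If the tape average of (1) equals $1$ on the support of $P_n$, then $Q_\sigma=P_n$, since no mass remains for other paths.

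### 3.1 Exact sampling in constant rounds

**Theorem 1 (Complete cancellation).** *There are a mixing finite-state chain $X$ of infinite range and constants $R,C$ with the following property. For every $n$, some $\sigma\in\mathcal R_R$ with tape entropy at most $Cn$ has $Q_\sigma=P_n$.*

*Moreover, given any strictly positive finite kernel $K_0$, the chain $X$ can be chosen to contain it. Certain states of $X$ carry labels, these states occur at bounded intervals, and their successive labels form the stationary $K_0$-chain.*

Thus every target considered by Anonymous (2026) can be sampled exactly in constant rounds once its paths are stretched by a bounded factor and supplied with auxiliary symbols.

### 3.2 The entropy requirement

**Theorem 2 (Entropy and rounds).** *Let $K$ be mixing and of infinite range. There is a constant $C_K$ such that every $\sigma\in\mathcal R_R$ with tape entropy at most $h$ and $\mathrm{TV}(P_n,Q_\sigma)\le1/2$ satisfies*

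$$
R\ge\log_2\log\Big(2+\frac n{h+1}\Big)-C_K .
$$

*If $\sigma\in\mathcal D_R$ and $Q_\sigma=P_n$, then $R\ge\log_2n-C_K$.*

**Corollary 3 (The largest possible saving).** *For the chain of Theorem 1, the optimal round caps are as follows.*

| Adaptive policy class | Exact | $\mathrm{TV}\le1/2$ |
|---|---|---|
| Deterministic | $\log_2n+O(1)$ | $\log_2\log n+O(1)$ |
| Hidden randomized | $O(1)$ | $O(1)$ |

*In both columns, the least tape entropy at a sufficiently large constant cap is $\Theta(n)$.*

The deterministic upper bounds in the table hold for every mixing finite-state chain. Bisection is exact, and a first-round grid of spacing $C\log n$ has round factor $1+o(1)$ when $C$ is large. The other assertions follow from Theorems 1 and 2.

### 3.3 Reversible chains

**Theorem 4 (No exact saving).** *Let $K\ne\Pi$ be irreducible and reversible, with nonnegative eigenvalues. Zero transitions are allowed. Some $\sigma\in\mathcal R_R$ has $Q_\sigma=P_n$ if and only if $R\ge\lceil\log_2(n+1)\rceil$.*

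## 4 Sampling errors as controls

### 4.1 A four-site cancellation

Let $S$ be a fair bit, and let $\alpha_0,\alpha_1$ be independent and uniform on $\mathbb Z_3$. For $e\in\{0,1\}$, let $\beta_e-\alpha_e$ be uniform on $\{1,2\}$ if $S=e$, and zero otherwise. Then

$$
X_1=\alpha_0,\qquad X_2=(\alpha_0,\alpha_1),\qquad X_3=(\beta_0,\beta_1),\qquad X_4=\beta_1
$$

is a time-inhomogeneous Markov chain. The first batch $\{1,3\}$ makes $\beta_0-\alpha_0$ uniform, and the first batch $\{2,4\}$ makes $\beta_1-\alpha_1$ uniform. In either case the second round is exact. The ratios (1) are:

| First batch | $S=0$ | $S=1$ |
|---|---|---|
| $\{1,3\}$ | $4/3$ | $2/3$ |
| $\{2,4\}$ | $2/3$ | $4/3$ |

A fair choice between the two batches is exact. A biased choice changes the law of $S$ and preserves the conditional law given $S$. We now make this operation available throughout a homogeneous mixing chain.

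### 4.2 The chain

Fix a strictly positive kernel $K_0$ on an alphabet $\mathcal A$. Divide $\mathbb Z$ into *blocks* by a stationary renewal process, with lengths uniform on $\{m,\dots,3m-1\}$. Independently, label successive blocks by the stationary $K_0$-chain.

Let $Y_i$ record the label and length of the block containing $i$, together with the *age* of $i$, its distance from the block's first site. Then $Y$ is a Markov chain. Denote its kernel by $K_Y$ and its stationary law by $\pi_Y$.

**Lemma 5 (Mixing on the block scale).** *For every $\varepsilon>0$ there is an integer $\Lambda\ge1$, depending only on $\varepsilon$ and $K_0$, such that for all $m\ge2$ and $d\ge\Lambda m/2$,*

$$
\max_{y,y'}\Big|\frac{K_Y^d(y,y')}{\pi_Y(y')}-1\Big|\le\varepsilon. \tag{2}
$$

*The chain $Y$ has infinite range.*

Appendix A gives the proof. We take $\varepsilon$ to be a small absolute constant, as required in Section 5, and put

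$$
\Delta=\Lambda m,\qquad D=2\Delta,\qquad V_t=Y_{[t-D,t+D]} .
$$

The *window* $V_t$ is determined by its first state and at most $4\Lambda$ further blocks. It therefore has at most $6m^2|\mathcal A|(2m|\mathcal A|)^{4\Lambda}$ values. Fix an injective binary code $(b_1,\dots,b_G)$ for windows, with $G=O_{K_0}(\log m)$, and put $U=2G$. Choose $m$ even and so large that

$$
m\ge16U .
$$

Finally, choose an integer $M\ge2/p_{\min}$, where $p_{\min}$ is the least positive probability of a window.

Call $t$ *active* if the age of $t-D$ is divisible by $U$. This is determined by $V_t$. Given $Y$, generate independent pairs of *shares* $(\alpha_{t,k,e},\beta_{t,k,e})$ for $t\in\mathbb Z$, $k\in[G]$ and $e\in\{0,1\}$. The share $\alpha_{t,k,e}$ is uniform on $\mathbb Z_M$. Independently of it,

$$
\beta_{t,k,e}-\alpha_{t,k,e}\ \text{ is }\
\begin{cases}
\text{uniform on }\mathbb Z_M,& t\text{ inactive},\\
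\text{uniform on }\mathbb Z_M\setminus\{0\},& t\text{ active and }b_k(V_t)=e,\\
0,& t\text{ active and }b_k(V_t)\ne e.
\end{cases}
$$

Each share is *visible* on an interval:

$$
\alpha_{t,k,e}\ \text{ on }\ [\,t-2D+2k-1+e,\ t\,],\qquad
\beta_{t,k,e}\ \text{ on }\ [\,t,\ t+2D-2k+e\,]. \tag{3}
$$

Let $X_i$ consist of $V_i$ and all shares visible at $i$, indexed by $(t-i,k,e)$. Its alphabet is the finite set of values that have positive probability.

The process $X$ is stationary and Markov. Indeed, to obtain $X_{i+1}$, one draws $Y_{i+D+1}$ from $Y_{i+D}$ and draws the newly visible $\alpha$-shares uniformly. One then draws $\beta_{i+1,k,e}$ from $\alpha_{i+1,k,e}$ and $V_{i+1}$, and discards expired data. These steps use only $X_i$ and fresh randomness.

Site $i$ sees only shares with $|t-i|<2D$, and it sees both shares of a pair only when $t=i$. A single share is uniform given $Y$. Hence:

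> **(∗)** At sites pairwise at least $4D$ apart, the collections of visible shares are independent given $Y$. The law of each collection depends only on that site's window.

By (∗) and (2), every pair of states has positive probability at distance $4D$, so $X$ is mixing. It has infinite range because $Y_i$ is a function of $X_i$. The labels at block starts give the embedding claimed in Theorem 1.

### 4.3 Steering one gap

**Lemma 6 (Steering).** *Consider a gap between revealed sites $i_-<i_+$ with $i_+-i_-\ge4D+m/2$. Suppose*

$$
i_-+D+m/2\le u<v\le i_+-D-m/2,\qquad v-u\le3\Delta .
$$

*Let $f$ be a function of $Y_{[i_-+D,\,i_+-D]}$ with $|f|\le1/2$ and zero conditional mean given $Y$ outside $(u,v)$. Then the gap can be completed, revealing at least one site per round, so that the tape average of the product of its round factors is exactly $1+f$.*

The policy reveals sites from both ends until it has isolated an active window containing $(u,v)$. It then sets the code bits of that window one at a time, as in Section 4.1. The blocks are long enough that these operations can be placed away from block starts, so they disturb nothing else. Appendix B gives the proof.

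## 5 The exact sampler

We prove Theorem 1 with $R=500\Delta$. If $n\le R$, reveal one site per round. Assume from now on that $n>R$.

Lemma 6 applies only inside gaps, and to create bounded gaps we must draw many sites independently. We cannot steer near those sites. We will therefore randomize their positions so that every location can be steered under some of the choices.

### 5.1 Boundaries and anchors

Reveal $1,2,\dots$ one at a time, up to the first $n_-$ for which $n_-+D$ starts a block. Likewise reveal $n,n-1,\dots$ down to the first $n_+$ for which $n_+-D$ ends a block. This takes at most $6m$ rounds. For the rest of this section, $P$ denotes the target conditioned on these values.

Choose a grid $g_0<\dots<g_N$ with

$$
g_0=n_-+D+m/2,\qquad g_N=n_+-D-m/2 .
$$

All spacings equal $\Delta$, except that the last lies in $[\Delta,2\Delta)$. Then $N\ge200$. Put $Z_c=Y_{g_c}$. The values $Z_0,Z_N$ are already determined, and by (∗), $Z$ is a Markov bridge between them.

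Call a law on at most $200$ of the coordinates $Z_1,\dots,Z_{N-1}$ *flat* if its density with respect to the product of copies of $\pi_Y$ is $1+O(\varepsilon)$. All implied constants in this section are absolute; in particular, they do not depend on $m$. By (2), any $200$ or fewer consecutive coordinates have a flat law given any values of the others. Marginals, conditionals and mixtures of flat laws are flat.

An *anchor* is an index $a$ whose site $g_a$ belongs to the next batch. Define its *core* and its *frame* by

$$
C(a)=[a-2,a+2],\qquad F(a)=[a-3,a+3].
$$

Anchors will lie in $[10,N-10]$ and be at least $10$ apart. Revealing $X_{g_a}$ reveals $Z_{C(a)}$. By (∗) and the Markov property of $Y$, the round factor of an anchor set $\mathsf A$ is

$$
\frac{\prod_{a\in\mathsf A}P(z_{C(a)})}{P\big(z_{\bigcup_{a\in\mathsf A}C(a)}\big)}. \tag{4}
$$

If $c\in[1,N-1]$ lies outside all anchor frames, then $(u,v)=(g_{c-1},g_{c+1})$ satisfies the geometric conditions of Lemma 6. Our choice of $g_0$ and $g_N$ ensures this even for $c=1$ and $c=N-1$. A function of $Z$ with zero conditional mean given $(Z_{c'})_{c'\ne c}$ also has zero conditional mean given $Y$ outside $(u,v)$.

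### 5.2 Prescribing a segment

Some anchors are *main anchors*. Section 5.3 will choose them so that, counting $0$ and $N$ as endpoints, consecutive ones are between $90$ and $200$ apart.

The *segment* between consecutive main anchors $a<a'$ is $I=[a+3,a'-3]$. Its *margin set* is $E=\{a+3,a'-3\}$. For the first segment, take $a=0$, start $I$ at $1$, and omit the left margin. Treat the last segment symmetrically.

In each segment, add two *helper anchors* at $a+10i$ and $a'-10j$, where $i,j\in\{1,2\}$ are independent and uniform. Main and helper anchors are drawn in the same round. Given the main cores, exact completion would produce the law

$$
\mu_{ij}(z_I)=P(z_I\mid\text{main cores})\,
\frac{P(z_{C(a+10i)})\,P(z_{C(a'-10j)})}{P(z_{C(a+10i)},z_{C(a'-10j)}\mid\text{main cores})}. \tag{5}
$$

This law is flat. Put $\bar\mu=\frac14\sum_{i,j}\mu_{ij}$.

Under $\bar\mu$, the left margin is drawn from a bridge ending at the left helper's core, and the right margin from a bridge starting at the right helper's core. The two helpers have independent positions and values. The margins are therefore independent, with flat laws

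$$
\kappa_a^+(z_{a+3}\mid z_{a+2})\qquad\text{and}\qquad\kappa_{a'}^-(z_{a'-3}\mid z_{a'-2}).
$$

The first does not depend on $a'$, and the second does not depend on $a$.

**Lemma 7 (Segment control).** *Let $\nu_I$ be a flat law on $Z_I$ with the same $E$-marginal as $\bar\mu$. It may depend on the main cores and on segments already completed. The segment can be completed so that its effective law is $\nu_I$. That is, $\mu_{ij}(z_I)$ times the subsequent round factors in the segment has tape average $\nu_I(z_I)$.*

*Proof.* Put $r=4(\nu_I-\bar\mu)$. This signed measure has density $O(\varepsilon)$ and zero $E$-marginal.

Let $T_c$ sum out coordinate $c$ and replace it by an independent $\pi_Y$-coordinate. This operation does not increase the supremum norm of a density. Enumerate $I\setminus E=\{c_1,\dots,c_J\}$. Since $T_{c_1}\cdots T_{c_J}r=0$, telescoping gives

$$
r=\sum_{c\in I\setminus E}r_c,\qquad r_{c_l}=(1-T_{c_l})T_{c_1}\cdots T_{c_{l-1}}r .
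$$

Each $r_c$ has density $O(\varepsilon)$ and sums to zero over $z_c$.

The helper frames for $(i,j)=(1,1)$ are disjoint from those for $(2,2)$. We can thus partition $I\setminus E$ into nonempty sets $S_1,S_2$, where $S_i$ avoids all anchor frames in configuration $(i,i)$. In that configuration, choose $c$ uniformly from $S_i$ and put

$$
f=|S_i|\,r_c/\mu_{ii}.
$$

For small $\varepsilon$ we have $|f|\le1/2$. The fraction in (5) does not involve $z_c$, so $\mu_{ii}$ and $P$ give $Z_c$ the same conditional law given the other coordinates. Hence $f$ has zero conditional mean over $Z_c$.

The helpers divide the segment into three gaps. Reveal sequentially the two that do not contain $g_c$, and then apply Lemma 6 to the third. In configurations $(1,2)$ and $(2,1)$, reveal all three sequentially. The resulting average is $\bar\mu+\frac14\sum_cr_c=\nu_I$. ∎

### 5.3 Hiding the main anchors

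Lemma 7 leaves the frame of each main anchor with the flat law

$$
\varphi_a(z_{F(a)})=P(z_{C(a)})\,\kappa_a^-(z_{a-3}\mid z_{a-2})\,\kappa_a^+(z_{a+3}\mid z_{a+2}).
$$

A second randomization removes this constraint.

**Lemma 8 (Product laws).** *Let $p=\bigotimes_{c=1}^{N-1}p_c$, with every $p_c$ flat. There is a completion in at most $1+408\Delta$ rounds whose product of round factors has tape average $p(z)/P(z)$.*

*Proof.* Put $s=\lfloor N/100\rfloor-1$. For each $k\in[s]$, independently choose one main anchor uniformly from $\{100k,100k+10\}$. Write $j_k\in\{1,2\}$ for the choice.

Fix $k$. Let $F_1,F_2$ be the two candidate frames, which are disjoint. Let $\varphi_1,\varphi_2$ be their laws defined above, and let $q_1,q_2$ be the marginals of $p$ on them. Put $\delta_j=\varphi_j-q_j$. Take $\theta=1$ for even $k$ and $\theta=0$ for odd $k$. On $F_1\cup F_2$, define

$$
\begin{aligned}
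\psi_{k,1}&=\varphi_1\otimes(q_2-\delta_2)+2\theta\,\delta_1\otimes\delta_2,\\
\psi_{k,2}&=(q_1-\delta_1)\otimes\varphi_2+2(1-\theta)\,\delta_1\otimes\delta_2 .
\end{aligned}\tag{6}
$$

Each $\delta_j$ has mass zero and density $O(\varepsilon)$. For small $\varepsilon$, therefore, $\psi_{k,j}$ is a flat probability law with $F_j$-marginal $\varphi_j$. Expanding (6) gives

$$
\tfrac12(\psi_{k,1}+\psi_{k,2})=q_1\otimes q_2. \tag{7}
$$

Given all choices $j_k$, let $\nu$ be the product of the laws $\psi_{k,j_k}$ and of the $p_c$ at the remaining coordinates. By (7), the average of $\nu$ is $p$.

Write $\psi_{k,j_k}$ as $\varphi_{j_k}$ times the conditional law of the unchosen frame given the chosen one. This gives

$$
\nu(z)=\prod_{a\text{ main}}P(z_{C(a)})\prod_I\nu_I(z_I). \tag{8}
$$

Here $\nu_I$ collects the margin kernels of $I$, the conditional laws of unchosen frames inside $I$, and the remaining factors $p_c$ with $c\in I$. For any fixed values outside $I$, it is a flat probability law with the margin distribution required by Lemma 7.

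We must check that each $\nu_I$ is known when it is needed. Number the segments $0,\dots,s$, so that segment $k$ lies just right of the $k$th main anchor. Apart from the main cores, $\nu_I$ depends on outside values only through a term $\delta_1\otimes\delta_2$ in (6). This occurs in two cases:

- If $k$ is even and $j_k=1$, segment $k$ depends on a margin in segment $k-1$.
- If $k$ is odd and $j_k=2$, segment $k-1$ depends on a margin in segment $k$.

In both cases an even segment depends on an odd one. So we draw all anchors, complete the odd segments in parallel, and then complete the even segments in parallel. Completing a segment reveals at most $204\Delta$ sites, which gives the round bound.

Finally, fix a path $x$ and the main anchors. The segments use independent parts of the tape, so their averages multiply. By (4), (5) and Lemma 7, the averaged product of round factors is

$$
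\frac{\prod_{a\text{ main}}P(z_{C(a)})}{P(\text{main cores})}\prod_I\frac{\nu_I(z_I)}{P(z_I\mid\text{main cores})}=\frac{\nu(z)}{P(z)} .
$$

The equality uses (8) and the Markov property. Averaging over the main anchors gives $p(z)/P(z)$. ∎

### 5.4 Restoring the dependence

*Proof of Theorem 1.* After the boundary rounds, the scheduler uses its tape to draw a private sample $\omega$ of

$$
(Y_{g_c+\Delta/2})_{0\le c<N}
$$

under $P$. This sample serves only to choose batches. Given these intermediate values, $Z_1,\dots,Z_{N-1}$ are independent, and by (2) each has a flat law. Let $p^\omega$ be their joint conditional law, and run Lemma 8 with $p=p^\omega$. The tape average of (1) is

$$
\mathbb E_\omega\frac{p^\omega(z)}{P(z)}=1
$$

on the whole support. Thus the entire output, including all shares, has law $P_n$. The number of rounds is at most $6m+1+408\Delta\le500\Delta$.

For the entropy bound, draw $\omega$ sequentially as a Markov bridge. The policy then makes $O(n)$ random choices, each with boundedly many outcomes. The law of each choice is determined by $(n_-,n_+,Z_0,Z_N)$ and boundedly many nearby choices and revealed values. These data have boundedly many possible values. Drawing an outcome in advance for each possibility gives a tape of entropy $O(n)$. ∎

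The first batch of this policy is always $\{1\}$. Its first-set entropy, the resource studied by Anonymous (2026), is zero.

## 6 The limits of scheduling randomness

### 6.1 The entropy lower bound

*Proof of Theorem 2.* Choose $r$ with $K^r>0$ entrywise. Let $\rho$ be the spectral radius of $K-\Pi$. Mixing gives $\rho<1$, and infinite range gives $\rho>0$. Write $\operatorname{Aff}(p,q)=\sum_x\sqrt{p(x)q(x)}$. Divide $[n]$ into $\lfloor n/\ell\rfloor$ cells of length $\ell=(2r+2)2^R$, ignoring the remainder.

*Every cell contains a dependent pair.* Fix a deterministic policy. Charge a cell the first time a batch contains $i<j$ such that $[i-r,j+r]$ lies in the cell and is entirely unrevealed. Select one such pair.

Suppose a cell remains uncharged during a round and contains an unrevealed interval of $w$ sites. At most one of its middle $w-2r$ sites is selected. An unrevealed interval of at least $(w-2r-1)/2$ sites survives, so $w+2r+1$ at most halves. Starting from $w=\ell$, some site would survive $R$ rounds. Hence every path charges every cell.

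*Each charged pair is far from every product law.* Condition on any values of positive probability outside $[i-r,j+r]$. The law of $(X_i,X_j)$ is proportional to

$$
a(x)K^{j-i}(x,y)b(y),
$$

where $a,b$ take values in $[\min K^r,1]$.

The matrix of $2\times2$ minors of $K^{j-i}$ has an eigenvalue of modulus $\rho^{j-i}$. Therefore some minor of the pair's probability table has absolute value at least $c\rho^\ell$, where $c>0$ depends only on $K$. Product tables have zero minors, and a minor is $1$-Lipschitz in the $\ell^1$ norm on probability tables. Since $\operatorname{Aff}\le\sqrt{1-\mathrm{TV}^2}$, the pair's affinity with any product law is at most $e^{-\gamma}$, where $\gamma=c^2\rho^{2\ell}/8$.

*The losses multiply.* Expose the $k$ charged pairs of a batch from left to right. Earlier pairs lie in other cells, so the preceding bound applies conditionally at each step. The target and sampler laws of these pairs thus have affinity at most $e^{-k\gamma}$. Including the other batch coordinates cannot increase affinity.

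Backward induction now shows that, at any history of positive target probability, the affinity of the two continuation laws is at most $e^{-\gamma}$ raised to the number of uncharged cells. Consequently,

$$
\operatorname{Aff}(P_n,Q_\sigma)\le e^{-\gamma\lfloor n/\ell\rfloor}\qquad(\sigma\in\mathcal D_R). \tag{9}
$$

Exactness forces $n<\ell$, which proves the second assertion.

*Mixtures with bounded entropy.* By Markov's inequality, the tape values of probability at least $e^{-4h}$ carry mass at least $3/4$. There are at most $e^{4h}$ of them. Since $\min(p,q)\le\sqrt{pq}$, inequality (9) gives

$$
\tfrac12\le\sum_x\min\{P_n(x),Q_\sigma(x)\}\le\tfrac14+e^{4h-\gamma\lfloor n/\ell\rfloor}.
$$

Thus $\gamma\lfloor n/\ell\rfloor\le4h+\log4$. It follows that $2+n/(h+1)\le e^{C\ell}$ for a constant $C$ depending only on $K$. Substituting $\ell=(2r+2)2^R$ finishes the proof. ∎

### 6.2 The reversible obstruction

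*Proof of Theorem 4.* Bisection gives sufficiency. For necessity, we exhibit one path that every deterministic policy produces too rarely.

Let $f_\alpha$ be an orthonormal eigenbasis of $K$ in $L^2(\pi)$, with eigenvalues $\lambda_\alpha\in[0,1]$. Since $K\ne\Pi$, there are a state $a$ and an index $\alpha$ with $0<\lambda_\alpha<1$ and $f_\alpha(a)\ne0$. Put

$$
k_d=\frac{K^d(a,a)}{\pi(a)}=\sum_\alpha\lambda_\alpha^df_\alpha(a)^2,\qquad k_\infty=1 .
$$

The constant path $(a,\dots,a)$ has positive probability, because $k_1\ge1$.

Take a finite $d\ge1$ and $u,v\in\{1,2,\dots,\infty\}$. With $w_\alpha=\lambda_\alpha^df_\alpha(a)^2$, the classical Chebyshev covariance identity gives

$$
k_dk_{d+u+v}-k_{d+u}k_{d+v}
=\tfrac12\sum_{\alpha,\beta}w_\alpha w_\beta(\lambda_\alpha^u-\lambda_\beta^u)(\lambda_\alpha^v-\lambda_\beta^v)>0. \tag{10}
$$

Replay a deterministic policy on the constant path. Consider a gap with revealed endpoints $i_-,i_+$, placing absent endpoints at $\mp\infty$. By the chain rule, its round factor is the product, over consecutive batch positions $i<j$ in the gap, of

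$$
\frac{P_n(X_j=a\mid X_{i_-}=X_{i_+}=a)}{P_n(X_j=a\mid X_i=X_{i_+}=a)}
=\frac{k_{j-i_-}\,k_{i_+-i}}{k_{i_+-i_-}\,k_{j-i}} .
$$

Each such term is less than $1$, by (10).

A path on which no batch has two positions in one gap reveals at most $2^R-1$ sites. So if $n\ge2^R$, the ratio (1) at the constant path is less than $1$ for every tape value, and the same is true of its average. ∎

## 7 Discussion

On a fixed mixing chain, hidden scheduling randomness can remove both the error and the growth of the round count. Mixing and the Markov property therefore do not imply any unbounded lower bound for randomized policies, even when correlations have infinite range.

The example is designed for this purpose. Its alphabet and round cap are very large, it is not reversible, and it has forbidden transitions. Theorem 1 samples a given positive chain through the conditionals of an extension, so it does not conflict with the lower bounds of Anonymous (2026), which concern the original conditionals.

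Theorem 2 is tight on our chain at linear entropy, and also at entropy $n^{1-\delta}$ for each fixed $\delta>0$. We have not determined the trade-off in between. We also do not know whether a reversible mixing chain with $K\ne\Pi$ can be sampled exactly in constant rounds. By Theorem 4, it would need a negative eigenvalue.

## A Mixing of the block chain

*Proof of Lemma 5.* Let $u(s)$ be the probability that a block starts at $s$, given that one starts at $0$. Set $u(s)=0$ for $s<0$. For $s\ge1$,

$$
u(s)=\frac1{2m}\sum_{j=s-3m+1}^{s-m}u(j). \tag{11}
$$

Any $2m$ consecutive sites contain at most two block starts, so $u(s)\le1/m$ for $s\ge1$.

Next, $u(s)\ge1/(4m)$ for all $s\ge m$. For $m\le s\le3m-1$, a single block gives $u(s)\ge1/(2m)$. For $3m\le s\le4m-2$, the sum in (11) includes all $j\in[m,2m]$, which gives the bound. For larger $s$, it follows from (11) by induction.

The mean block length is $\bar m=2m-\frac12$. Each state with label $a$ has stationary probability $\pi_0(a)/(2m\bar m)$, where $\pi_0$ is stationary for $K_0$. Choose $\delta>0$ with $\delta\le K_0(a,a')/\pi_0(a')\le1/\delta$. The same bounds hold for all positive powers of $K_0$.

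Let $Y_0=y$ and $Y_{7m}=y'$. The distance $s$ from the first block start after $0$ to the start of the block containing $7m$ is determined by $y,y'$ and is at least $m$. Summing over the intervening blocks gives

$$
\frac\delta3\le\delta\,\bar m\,u(s)\le\frac{K_Y^{7m}(y,y')}{\pi_Y(y')}\le\frac{\bar m\,u(s)}\delta\le\frac2\delta .
$$

By the lower bound, every $7m$ steps contract total variation by a factor $1-\delta/3$. Applying the upper bound to the last $7m$ steps yields, for $d\ge7m$,

$$
\Big|\frac{K_Y^d(y,y')}{\pi_Y(y')}-1\Big|\le\frac4\delta\Big(1-\frac\delta3\Big)^{\lfloor d/(7m)\rfloor-1}.
$$

This proves (2), with $\Lambda$ independent of $m$.

If $Y$ were finitely dependent, $u$ would be eventually constant. Solving (11) for its earliest term would propagate that constant back to $s=0$. But $u(0)=1$ and $u(1)=0$. ∎

## B Proof of the steering lemma

### B.1 Isolating an active window

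By the hypotheses of Lemma 6, there is an integer $j$ with

$$
[u-m/2,\ v+m/2]\subseteq[j,\ j+2D+m/2]\subseteq[i_-+D,\ i_+-D].
$$

Reveal sites one at a time, from the left up to $j-D$ and from the right down to $j+3D+m/2$. We then know $Y_j$ and $Y_{j+2D+m/2}$. Each of the intervals $(j,j+m]$ and $(j+2D,j+2D+m/2]$ contains at most one block start, and these two values locate them.

Choose $l\in[j+U,j+m/2]$ such that:

1. no block starts in $(l-U,l+U]$;
2. no block starts in $(l+2D-U,l+2D]$;
3. the age of $l$ is divisible by $U$.

Such an $l$ exists. There are at least $7U+1$ candidates. Conditions 1 and 2 exclude two intervals with at most $3U$ candidates in total. The rest form at most three runs, one of which has more than $U$ elements. That run lies within one block, so it contains an age divisible by $U$. The choice uses only revealed values.

Put

$$
t=l+D,\qquad \lambda=t-2D,\qquad\lambda'=t+2D .
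$$

Continue revealing one site at a time, up to $\lambda$ and down to $\lambda'$. All round factors so far equal $1$. The only unknown part of $Y$ in this gap lies in $(l,l+2D)$, and this interval contains $(u,v)$.

By (∗), the conditional law $P_0$ of $V_t$ is the $Y$-bridge between $Y_l$ and $Y_{l+2D}$. The function $f$ now depends only on $V_t$ and has $P_0$-mean zero. Hence $\nu=(1+f)P_0$ is a probability law with the same support as $P_0$. Each of its atoms is at least $p_{\min}/2\ge1/M$.

By conditions 1 and 3, $t$ is active, and no other $t'$ with $|t'-t|<U$ is active.

### B.2 The other shares contribute no error

Call $[\lambda,\lambda+U]$ and $[\lambda'-U,\lambda']$ the *rims*. By conditions 1 and 2, the windows at all rim sites are determined by $X_\lambda$ and $X_{\lambda'}$. Consider a share pair with index $t'\ne t$. There are three cases.

- **It is seen from both rims.** No single share is visible on both. So its $\alpha$-share is seen on the left and its $\beta$-share on the right. By (3), $|t'-t|<U$. Thus $t'$ is inactive, and the two shares are independent and uniform.
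- **Both shares are seen from the same rim.** Then $t'$ lies in that rim. The law of the pair is determined by a window that is already known.
- **At most one share is seen.** That share is uniform given $Y$.

Distinct pairs are independent given $Y$. It follows that, given $X_\lambda$ and $X_{\lambda'}$, the following three objects are independent: the shares with $t'\ne t$ seen on the left rim, those seen on the right rim, and $V_t$ together with the shares of index $t$.

Revealing further rim sites preserves this product structure. The first two objects therefore cancel from the round factor of any batch consisting of one site from each rim.

### B.3 Setting the bits

We proceed through $k=1,\dots,G$. Before step $k$, the revealed sites extend up to $\lambda+2k-2$ and down to $\lambda'-2k+2$. By (3), they show exactly those shares of index $t$ whose bit index is below $k$. The conditional law of $V_t$ is therefore $P_0(\cdot\mid b_{<k})$. Step $k$ reveals the next two sites on each side.

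If $b_k$ is determined by $b_{<k}$, reveal these four sites one at a time. Otherwise, choose $e\in\{0,1\}$ and draw the batch

$$
\{\lambda+2k-1+e,\ \ \lambda'-2k+e\}.
$$

Then reveal the other two sites one at a time.

The batch shows $\alpha_{t,k,e}$ on the left and $\beta_{t,k,e}$ on the right. It also shows exactly one share of the pair $(t,k,1-e)$, which is uniform and independent of the rest. Each side alone sees uniform new shares, so the sampler makes $\beta_{t,k,e}-\alpha_{t,k,e}$ uniform on $\mathbb Z_M$.

Under the target, this difference is zero with probability $P_0(b_k\ne e\mid b_{<k})$ and is otherwise uniform on the nonzero residues. The round factor is thus

$$
\frac{\chi_e(b_k)}{P_0(b_k\mid b_{<k})},\qquad\text{where }\ \chi_e(e)=1-\frac1M,\quad\chi_e(1-e)=\frac1M .
$$

Both values of $\nu(b_k\mid b_{<k})$ are at least $1/M$. We can therefore choose $e$ by a fresh biased coin so that $\mathbb E\chi_e=\nu(\cdot\mid b_{<k})$.

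Along a fixed path, the sites and values revealed by the end of step $k$ do not depend on $e$. The averaged factors therefore multiply. Since the code is injective, their product is

$$
\prod_{k=1}^G\frac{\nu(b_k\mid b_{<k})}{P_0(b_k\mid b_{<k})}=\frac{\nu(V_t)}{P_0(V_t)}=1+f .
$$

Reveal the rest of the gap one site at a time. This contributes only factors equal to $1$ and proves Lemma 6. ∎
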